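# THE NUMBER OF DENOMINATORS IN MULTIOBJECTIVE GENERALIZED FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many distinct denominators are needed to rewrite a multiobjective minimax fractional program with nonnegative convex numerators and positive concave denominators. Auxiliary variables with arbitrary convex constraints are allowed, but the objectives must be reproduced at every point. For affine denominators on an open convex set, the number is at most their nonnegative rank, and explicit linear numerators in additional variables attain this bound. On a compact set, infinitely many ratios can be replaced by finitely many, provided that the denominators remain concave and positive on a common neighborhood. For finitely many linear ratios on a compact set, we determine when the dimension alone bounds the number. One objective in at most three variables needs at most 1601 ratios, whereas in four variables there is no bound. With arbitrarily many objectives, two denominators suffice in one variable, and there is no bound in two.

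**Key words:** multiobjective generalized fractional programming, extended formulation, nonnegative rank, star coloring

**Mathematics Subject Classification:** 90C32, 90C29, 90C47, 52B55

## 1 Introduction

The subject of this paper is the convex case of the problem studied by Gao and Rong [1]:

$$
\text{(FVP)}\qquad \min\ E(x)=(E_1(x),\dots,E_p(x))^T\quad \text{s.t. } g(x)\le 0,\ x\in X,
$$

where

$$
E_i(x)=\max_{y\in Y}\frac{f_i(x,y)}{h_i(x,y)},\qquad i=1,\dots,p .
$$

The nondifferentiable terms of [1] are included in $f_i$ and $h_i$. The standing assumptions are:

(a) $X\subset R^n$ is nonempty and convex, $Y$ is compact, and the maxima are attained;

(b) every numerator $f_i(\cdot,y)$ is convex and nonnegative on $X$;

(c) every denominator $h_i(\cdot,y)$ is concave and positive on $X$.

We call (FVP) *linear* if $Y$ is finite and all numerators and denominators are affine.

The optimality conditions of [1], like those of Schmitendorf [2], use at most $n+1$ points of $Y$ for each objective. These points vary with $x$. It is natural to ask for a global counterpart: can the whole problem be rewritten with a few denominators, shared by all objectives, and does $n$ bound their number? The number matters because a single denominator is removed by the transformations of Charnes and Cooper [3] and Schaible [4], while several are usually handled by parametric iteration [5].

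The closest work that we know is that of Gorissen [6]. He reduced a robust fractional program to one convex program when the uncertainties in the numerator and the denominator are independent, or when the denominator does not depend on $x$, and treated the general case by root finding. He, Liu and Tawarmalani [7] studied simultaneous convex hulls of ratios. In another direction, Yannakakis [8] identified the least number of inequalities in an extended formulation of a polytope with a nonnegative rank. Gouveia, Parrilo and Thomas [9] extended this to cones, and Braun, Pokutta and Roy [10] studied the size of formulations of fractional problems. These results measure the size of a linear or conic system. Here convex constraints cost nothing and only denominators are counted. We have not found this quantity in the literature.

Section 2 defines the least number of denominators, $\operatorname{den}(E)$. Section 3 bounds it by a nonnegative rank and shows that the bound is attained. In particular, the extension complexity of every polytope of positive dimension is the value of $\operatorname{den}$ for an explicit objective. Section 4 treats linear problems on compact sets. There $\operatorname{den}(E)$ is bounded in terms of $n$ and $p$ exactly when $n\le3$, and in terms of $n$ alone exactly when $n=1$. The bound for $n=3$ comes from the planarity of the face structure of a three-dimensional polytope.

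## 2 Preliminaries

Inequalities between vectors are componentwise. We write $R^s_+$ and $R^s_{++}$ for the nonnegative and positive orthants, and $\mathbf 1$ for the vector of ones.

Let $B$ be a family of nonnegative functions on a set $Z$. Its *nonnegative rank* $\operatorname{rank}_+(B,Z)$ is the least $s$ for which there are $\theta_b\in R^s_+$ and $v(z)\in R^s_+$ with

$$
b(z)=\theta_b^Tv(z),\qquad b\in B,\ z\in Z. \tag{2.1}
$$

It is $\infty$ if there is no such $s$. Matrices are included, with the rows as functions.

For a full-dimensional polytope $P$, the *facet functions* are affine functions $b_k$, one for each facet, with $P=\{z: b_k(z)\ge0\ \forall k\}$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that has $P$ as a linear image.

Three known results will be used.

**Lemma 2.1 ([8]).** *If $P$ has positive dimension, then $\operatorname{xc}(P)$ is the nonnegative rank of the matrix of values of its facet functions at its vertices.*

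**Lemma 2.2 ([11, Theorem 21.1]).** *Let $\varphi_0,\dots,\varphi_s$ be real convex functions on a convex set $C$. If they are not all negative at any one point, then $\sum_j\theta_j\varphi_j\ge0$ on $C$ for some nonzero $\theta\in R^{s+1}_+$.*

**Lemma 2.3 ([12]).** *Every planar graph has a proper vertex coloring with 20 colors in which each component of the subgraph induced by any two colors is a star.*

We also need two elementary properties of (2.1).

**Lemma 2.4.** *Let $Z$ be a nonempty open convex set and $B$ a nonempty family of affine functions positive on $Z$. Suppose that $s=\operatorname{rank}_+(B,Z)<\infty$.*

*(i) In (2.1) one can take $v(z)\in R^s_{++}$ for all $z\in Z$.*

*(ii) If $Z$ is the interior of a polytope $P$, then $s$ is the nonnegative rank of $B$ on the vertices of $P$.*

*Proof.* (i) The convex set $A=\{(z,\nu)\in Z\times R^s_+:\theta_b^T\nu=b(z)\ \forall b\in B\}$ projects onto $Z$. By [11, Theorem 6.6], so does its relative interior. Since $s$ is minimal, no coordinate $\nu_j$ vanishes identically on $A$. Hence every $\nu_j$ is positive on the relative interior.

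(ii) A factorization on the vertices extends to $P$ by convex combinations. Conversely, take a minimal factorization on $Z$. For each $j$ some $\theta_{bj}$ is positive, so $v_j\le b/\theta_{bj}$ is bounded. Cluster points of $v$ at the vertices give a factorization there. ∎

**Definition 2.5.** A *reformulation of $E$ with $s$ denominators* consists of a convex set $C\subset X\times R^q$, convex functions $\tilde f_{ij}\ge0$ on $C$, and concave functions $\tilde h_1,\dots,\tilde h_s>0$ on $C$, such that

$$
\tilde E_i(x,w)=\max_{1\le j\le s}\frac{\tilde f_{ij}(x,w)}{\tilde h_j(x,w)},\qquad i=1,\dots,p,
$$

satisfy:

(i) $\tilde E(x,w)\ge E(x)$ for all $(x,w)\in C$;

(ii) for each $x\in X$ there is $w(x)$ with $(x,w(x))\in C$ and $\tilde E(x,w(x))=E(x)$.

The least such $s$ is denoted by $\operatorname{den}(E)$, with $\operatorname{den}(E)=\infty$ if there is none.

**Remark 2.6.** Minimizing $\tilde E$ over $C$ subject to $g(x)\le0$ is again a problem (FVP), with $Y=\{1,\dots,s\}$. By (i) and (ii), its efficient and weakly efficient solutions project exactly onto those of the original problem, whatever $g$ is. An objective can omit a denominator by taking $\tilde f_{ij}=0$. For $p=1$, $\operatorname{den}(E)$ is simply the least number of ratios.

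## 3 Denominators and Nonnegative Rank

We first eliminate the auxiliary variables. Given weights $v:X\to R^s_{++}$, consider the inequality

$$
\ell(x)\le (E_i(x)-e)\,\theta^Tv(x),\qquad \forall x\in X. \tag{3.1}
$$

The next two lemmas follow the pattern of the factorization theorems in [8, 9].

**Lemma 3.1.** *Suppose that $E$ has a reformulation with $s$ denominators. Then there is $v:X\to R^s_{++}$ with the following property. For every $i$, every $e>\inf_XE_i$, and every affine $\ell$ that is nonpositive on $\{x\in X:E_i(x)\le e\}$, some $\theta\in R^s_+$ satisfies (3.1).*

*Proof.* Put $v_j(x)=\tilde h_j(x,w(x))$. Since $e>0$, the functions $\tilde f_{ij}-e\tilde h_j$ are convex. At a point of $C$ where they are all negative, $E_i(x)<e$ and so $\ell(x)\le0$. Lemma 2.2 gives a nonzero $(\theta_0,\theta)\ge0$ with

$$
\theta_0\ell(x)\le\sum_j\theta_j\big(\tilde f_{ij}(x,w)-e\tilde h_j(x,w)\big),\qquad (x,w)\in C .
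$$

Taking $(x,w(x))$ with $E_i(x)<e$ shows that $\theta_0>0$, so we may assume $\theta_0=1$. Finally, $\tilde f_{ij}(x,w(x))\le E_i(x)v_j(x)$ for every $x\in X$, which gives (3.1). ∎

**Lemma 3.2.** *Let $v:X\to R^s_{++}$. Suppose that whenever $\bar x\in X$ and $\inf_XE_i\le e<E_i(\bar x)$, there are $\theta\in R^s_+$ and a convex function $\ell$ satisfying (3.1) and $\ell(\bar x)>0$. Then $\operatorname{den}(E)\le s$.*

*Proof.* Let $C$ be the convex hull of the points

$$
(x,\nu,u)=\big(x,\ v(x),\ (E_i(x)v_j(x))_{i,j}\big),\qquad x\in X,
$$

and put $\tilde h_j=\nu_j$, $\tilde f_{ij}=u_{ij}$. On $C$ we have $\nu_j>0$ and $u_{ij}\ge\nu_j\inf_XE_i\ge0$. The generating points give condition (ii) of Definition 2.5.

Suppose that $e=\tilde E_i(\bar x,\bar\nu,\bar u)<E_i(\bar x)$ at some point of $C$. Then $e\ge\inf_XE_i$, so we may take $\ell$ and $\theta$ as in the hypothesis. The convex inequality $\ell(x)\le\sum_j\theta_j(u_{ij}-e\nu_j)$ holds at the generating points, hence on $C$. At $(\bar x,\bar\nu,\bar u)$ its right side is nonpositive, contrary to $\ell(\bar x)>0$. ∎

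**Theorem 3.3 (Upper bound).** *Let the denominators be concave and positive on an open convex set $U\supset X$. Let $B$ be a family of affine functions positive on $U$. Suppose that for all $i$, $y$ and $\bar x\in X$, some $b\in B$ satisfies $b\ge h_i(\cdot,y)$ on $U$ and $b(\bar x)=h_i(\bar x,y)$. Then*

$$
\operatorname{den}(E)\le\operatorname{rank}_+(B,U).
$$

*In particular, if the denominators are affine, $B$ can be the family of denominators.*

*Proof.* We may assume that the rank is finite. Take a factorization (2.1) with positive $v$, by Lemma 2.4(i). Let $e<E_i(\bar x)$. Choose $y$ attaining the maximum in $E_i(\bar x)$, choose $b$ as in the hypothesis, and put $\ell=f_i(\cdot,y)-eb$. Then $\ell$ is convex and $\ell(\bar x)>0$. Since $f_i(\cdot,y)\le E_ih_i(\cdot,y)\le E_ib$ on $X$, we obtain

$$
\ell\le(E_i-e)b=(E_i-e)\theta_b^Tv .
$$

Lemma 3.2 applies. ∎

**Corollary 3.4.** *If $X$ lies in the interior of a polytope $P$ on which the denominators are concave and positive, then $\operatorname{den}(E)\le\operatorname{xc}(P)$, whatever $p$ and $Y$ are. In particular:*

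*(i) $\operatorname{den}(E)\le n+1$ if $P$ can be taken to be a simplex;*

*(ii) $\operatorname{den}(E)<\infty$ if $X$ is compact and all denominators are concave and positive on one open convex neighborhood of $X$.*

*Proof.* Let $U=\operatorname{int}P$ and let $B$ consist of all affine functions positive on $U$. The hypothesis of Theorem 3.3 holds because concave functions have supergradients on $U$. By the Farkas lemma and the boundedness of $P$, each $b\in B$ is a nonnegative combination of the facet functions. Lemmas 2.1 and 2.4(ii) now give $\operatorname{rank}_+(B,U)\le\operatorname{xc}(P)$. A simplex has $n+1$ facets, which proves (i). For (ii), choose $P$ inside the neighborhood with $X\subset\operatorname{int}P$. ∎

For lower bounds we have to recover a factorization from (3.1). The weights need not be bounded or continuous, so we take limits along an ultrafilter.

**Lemma 3.5.** *Suppose that $E$ has a reformulation with $s$ denominators. Let $\{a_k/b_k\}$ be a family of ratios occurring in (FVP), with $a_k$ and $b_k$ affine. Let $x_\xi(r)=x_\xi+rd_\xi$, $0\le r\le r_0$, be a nonempty family of segments in $X$, where $r_0>0$. Assume that for all $i,k,\xi,r$,*

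$$
E_i(x_\xi(r))=1+r,\qquad b_k(x_\xi(r))=b_k(x_\xi)=a_k(x_\xi).
$$

*Then there are $\theta_k,v_\xi\in R^s_+$ such that $\theta_k^Tv_\xi\le b_k(x_\xi)$ for all $k,\xi$, with equality whenever $a_k/b_k=1+r$ along the segment $\xi$.*

*Proof.* Write $\beta_{k\xi}=b_k(x_\xi)$ and $a_k(x_\xi(r))=\beta_{k\xi}(1+\sigma_{k\xi}r)$. For $0<\rho\le r_0$, apply Lemma 3.1 with $e=1+\rho$ and $\ell=a_k-eb_k$. We obtain $\theta_k(\rho)\in R^s_+$ with

$$
\beta_{k\xi}(\sigma_{k\xi}r-\rho)\le(r-\rho)\,\theta_k(\rho)^Tv(x_\xi(r)) \tag{3.2}
$$

for all $\xi$ and $r$. At $r=0$ this reads $\theta_k(\rho)^Tv(x_\xi)\le\beta_{k\xi}$. Since $v(x_\xi)>0$, each $\theta_k(\cdot)$ is bounded.

Fix an ultrafilter on $(0,r_0]$ converging to $0$, and take all limits along it. Put

$$
\theta_k=\lim_\rho\theta_k(\rho)\in R^s_+,\qquad v_\xi=\lim_r v(x_\xi(r))\in[0,\infty]^s .
$$

Letting $r\to0$ in (3.2) with $\rho$ fixed gives

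$$
\sum_{j:\ \theta_{kj}(\rho)>0}\theta_{kj}(\rho)\,v_{\xi j}\le\beta_{k\xi}. \tag{3.3}
$$

Let $J=\{j:\theta_{kj}>0\text{ for some }k\}$. If $j\in J$, then $\theta_{kj}(\rho)>0$ for some $k$ and $\rho$, so (3.3) shows that $v_{\xi j}<\infty$ for all $\xi$. Redefine $v_{\xi j}=0$ for $j\notin J$. Then (3.3) still holds, and letting $\rho\to0$ gives $\theta_k^Tv_\xi\le\beta_{k\xi}$.

If $\sigma_{k\xi}=1$, then (3.2) gives $\theta_k(\rho)^Tv(x_\xi(r))\ge\beta_{k\xi}$ for $\rho<r$. Letting $\rho\to0$ yields $\theta_k^Tv(x_\xi(r))\ge\beta_{k\xi}$, in which only coordinates in $J$ contribute. Letting $r\to0$ yields $\theta_k^Tv_\xi\ge\beta_{k\xi}$. ∎

Now let $Z\subset R^d$ be a nonempty open convex set, and let $K=\{\tau(1,z):\tau>0,\ z\in Z\}$ be the open cone over it. For an affine function $b$ on $R^d$, let $\hat b$ be the linear function on $R^{1+d}$ with $\hat b(1,z)=b(z)$.

**Theorem 3.6 (Exact value).** *Let $B_1,\dots,B_p$ be nonempty compact families of affine functions positive on $Z$, and let $B$ be their union. On $X=K\times Z$ define*

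$$
E_i(t,z)=\max_{b\in B_i}\frac{\hat b(t)}{b(z)},\qquad i=1,\dots,p .
$$

*Then $\operatorname{den}(E)=\operatorname{rank}_+(B,Z)$.*

*Proof.* This is a problem (FVP) with $Y=B_1\times\dots\times B_p$. Theorem 3.3 with $U=X$ gives $\operatorname{den}(E)\le\operatorname{rank}_+(B,Z)$.

For the converse, use the segments $x_z(r)=((1+r)(1,z),z)$, $0\le r\le1$, indexed by $z\in Z$. Along them the denominators are constant and every ratio equals $1+r$. By Lemma 3.5, a reformulation with $s$ denominators gives $\theta_b,v_z\in R^s_+$ with $\theta_b^Tv_z=b(z)$ for all $b\in B$ and $z\in Z$. ∎

**Corollary 3.7.** *(i) Let $P\subset R^d$, $d\ge1$, be a full-dimensional polytope with facet functions $b_k$, and let $Z=\operatorname{int}P$. Then $E(t,z)=\max_k\hat b_k(t)/b_k(z)$ on $K\times Z$ has $\operatorname{den}(E)=\operatorname{xc}(P)$.*

*(ii) Let $M$ be a nonnegative matrix without zero rows. Then $E(t,z)=\max_k(Mt)_k/(Mz)_k$, defined for $t>0$, $z>0$, $\mathbf 1^Tz=1$, has $\operatorname{den}(E)=\operatorname{rank}_+(M)$.*

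*Proof.* Combine Theorem 3.6 with Lemma 2.4(ii), and use Lemma 2.1 for (i). In (ii), $Z$ is the open simplex, regarded as an open subset of its affine hull. ∎

A regular $N$-gon has extension complexity $O(\log N)$ [13, 14], while a generic $N$-gon has extension complexity at least $\sqrt{2N}$ [14]. Thus some maxima of $N$ linear ratios in five variables, on an open set, need at least $\sqrt{2N}$ ratios in every reformulation. Since computing the nonnegative rank is NP-hard [15], so is computing $\operatorname{den}(E)$ for linear problems on such domains.

**Example 3.8.** Let $Z$ be the set of positive definite $m\times m$ matrices of trace one, $m\ge2$, and let $B=\{z\mapsto u^Tzu:\|u\|=1\}$. Then $K$ is the positive definite cone, and the function of Theorem 3.6 is the largest generalized eigenvalue of the pair $(t,z)$. If (2.1) held with finite $s$, then

$$
\{z\in\operatorname{aff}Z:\ \exists\nu\in R^s_+,\ \theta_b^T\nu=b(z)\ \forall b\in B\}
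$$

would be a polyhedron between $Z$ and its closure. That closure is not polyhedral, so $\operatorname{den}(E)=\infty$. By Corollary 3.4, the restriction of $E$ to any compact convex subset of $K\times Z$ does have a finite reformulation.

## 4 Linear Problems with Few Variables

In this section $X$ is compact and (FVP) is linear. For $n=1$, Corollary 3.4(i) gives $\operatorname{den}(E)\le2$ for every $p$. For $n=2$ and $n=3$ a simplex as in that corollary need not exist, but the number of ratios per objective can still be bounded.

**Theorem 4.1 (Three variables).** *If (FVP) is linear, $X$ is compact and $n\le3$, then $\operatorname{den}(E)\le1601p$.*

*Proof.* We construct 1601 weights as in Lemma 3.2 for one objective. Concatenating the weights of the $p$ objectives then proves the theorem.

So let $E=\max_kR_k$, where $R_k=a_k/b_k$. Regard $X$ as a subset of $R^3$. Choose a three-dimensional polytope $P\supset X$ on which all $b_k$ are positive, and define $E$ on $P$ by the same formula. Let $I=E(P)$, a compact interval. From now on the indices $k,l$ refer only to ratios that are nonconstant on $P$.

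It suffices to find $v:P\to R^{1601}_{++}$ such that, for each $k$ and each $e\in I$, some $\theta\ge0$ satisfies

$$
a_k(x)-eb_k(x)\le(E(x)-e)\,\theta^Tv(x) \tag{4.1}
$$

on $P$. Indeed, if $\inf_XE\le e<E(\bar x)$, then a ratio active at $\bar x$ is nonconstant, and we can take $\ell=a_k-eb_k$ in Lemma 3.2.

Steps 1–4 prove the following local statement.

*Claim. Let $e_0\in I$, and let $J$ be either $[e_0,e_0+\varepsilon]$ or $[e_0-\varepsilon,e_0]$. For small $\varepsilon>0$ there are nonzero vectors $\theta_k\in R^{1601}_+$ and a map $v$ on $\{x\in P:E(x)\in J\}$, with coordinates bounded above and away from zero, such that (4.1) holds with $\theta=\theta_k$ whenever $e\in J$ and $E(x)\in J$.*

*Step 1: a vector function for each face.* Put $\ell_k=a_k-e_0b_k$, which is not identically zero. The set $L=\{x\in P:E(x)\le e_0\}$ is a nonempty polytope. Let $\mathcal F$ be the set of its nonempty faces of dimension at most two, including $L$ itself if $\dim L\le2$. Each set $F_k=\{x\in L:\ell_k(x)=0\}$ is empty or belongs to $\mathcal F$.

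For each two-dimensional $F\in\mathcal F$, fix a nonzero affine function $t_F$ vanishing on $F$. Multiplying $a_k$ and $b_k$ by a common positive constant, we may assume that $\ell_k=\pm t_F$ whenever $F_k=F$. Choose $c>0$ with $b_k>c$ on $P$ for all $k$. For $F\in\mathcal F$ we define a map $\phi_F$ with values in $R^4$ and vectors $\tau_{kF}\in R^4_+$.

- If $\dim F\le1$, choose a tetrahedron $\Delta_F$ that contains $F$ in its interior and on which all $b_k>c$. This is possible because every neighborhood of a point or a segment contains a tetrahedron with that point or segment in its interior. Let $\phi_F$ be the barycentric coordinates of $\Delta_F$. For every $k$, let $\tau_{kF}$ list the values of $b_k-c$ at its vertices.

- If $\dim F=2$, consider for each sign the functions $b_k$ with $F_k=F$ and $\ell_k=\pm t_F$. Let $\beta^\pm$ be their pointwise minimum if $J=[e_0,e_0+\varepsilon]$, and their pointwise maximum in the other case. If there are none, put $\beta^\pm=c$. Let $\phi_F=(\beta^+-c,\ \beta^--c,\ 0,\ 0)$. For $k$ with $F_k=F$, let $\tau_{kF}$ be the first or the second unit vector, according as $\ell_k=t_F$ or $\ell_k=-t_F$.

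Whenever $\tau_{kF}$ is defined and $x\in P$, there is an index $l$ such that

$$
c+\tau_{kF}^T\phi_F(x)=b_l(x),\qquad \ell_l=\ell_k,\qquad (e-e_0)\big(b_k(x)-b_l(x)\big)\ge0\quad\forall e\in J. \tag{4.2}
$$

For $\dim F\le 1$ one takes $l=k$. For $\dim F=2$ one takes an index attaining the minimum or maximum.

*Step 2: a face for each point.* There are $\gamma,\varepsilon_0>0$ and an assignment of a nonempty face $Q(x)$ of $L$ to each $x\in P$ with $|E(x)-e_0|\le\varepsilon_0$, such that

(A) $R_k(x)\le E(x)-\gamma$ whenever $Q(x)\not\subset F_k$;

(B) $x\in\Delta_F$ whenever $Q(x)\subset F\in\mathcal F$ and $\dim F\le1$.

To see this, let $\xi\in P$ satisfy $E(\xi)=e_0$, and let $Q_\xi$ be the smallest face of $L$ containing $\xi$. If $Q_\xi\not\subset F_k$, then $\xi\notin F_k$, so $R_k(\xi)<E(\xi)$. If $Q_\xi\subset F$ and $\dim F\le1$, then $\xi\in\operatorname{int}\Delta_F$. Thus (A) and (B) hold on an open neighborhood of $\xi$ in $P$, with the face $Q_\xi$ and some $\gamma_\xi>0$.

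Finitely many of these neighborhoods cover the compact set $\{E=e_0\}$. By compactness they also cover $\{|E-e_0|\le\varepsilon_0\}$ for some $\varepsilon_0>0$. Assign each $x$ to one of them that contains it, and let $\gamma$ be the least of the corresponding $\gamma_\xi$.

*Step 3: coloring the faces.* Join two members of $\mathcal F$ if one properly contains the other. This is the graph of the barycentric subdivision of the boundary of a three-dimensional polytope, or of a polygon, a segment or a point. It is therefore planar. Let $\chi$ be a coloring as in Lemma 2.3, and fix a center in each two-colored star.

For $Q\subsetneq F$ in $\mathcal F$, let $W(F,Q)\in\{F,Q\}$ be the center of the star containing the edge $FQ$. Put $W(F,F)=F$.

We define vectors $\bar v(x),\bar\theta_k\in R^{1600}$. Each has 400 blocks of length four, indexed by ordered pairs of colors.

- For $Q=Q(x)$ and each $F\in\mathcal F$ containing $Q$, block $(\chi(F),\chi(Q))$ of $\bar v(x)$ is $\phi_{W(F,Q)}(x)$.

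- For $F=F_k$ and each $Q\in\mathcal F$ contained in $F$, block $(\chi(F),\chi(Q))$ of $\bar\theta_k$ is $\tau_{k,W(F,Q)}$.

- All other blocks are zero.

These rules are consistent. If two different faces containing $Q$ have the same color, then both are neighbors of $Q$. So $Q$ is the center of their star, and both prescribe $\phi_Q(x)$. Likewise, two different faces of $F_k$ with the same color both prescribe $\tau_{k,F_k}$.

The vector $\tau_{k,W(F_k,Q)}$ is defined, because $W(F_k,Q)$ is either $F_k$ or a face of dimension at most one. All blocks are nonnegative, by (B) and the choice of $c$, and $\bar v$ is bounded.

Every nonzero block of $\bar\theta_k$ has first color $\chi(F_k)$, and every nonzero block of $\bar v(x)$ has second color $\chi(Q(x))$. Hence, if $Q(x)\subset F_k$,

$$
\bar\theta_k^T\bar v(x)=\tau_{kW}^T\phi_W(x),\qquad W=W(F_k,Q(x)). \tag{4.3}
$$

*Step 4: proof of the claim.* Put

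$$
v=(\bar v+\eta\mathbf 1,\ 1),\qquad \theta_k=(\bar\theta_k,\ c-\eta\mathbf 1^T\bar\theta_k),
$$

where $\eta>0$ is so small that the last entry of each $\theta_k$ is positive. The coordinates of $v$ are bounded above and away from zero, and $V_k:=\theta_k^Tv=c+\bar\theta_k^T\bar v$. Nothing so far depends on $\varepsilon$. Choose $\varepsilon\le\varepsilon_0$ so that $\varepsilon|V_k-b_k|\le\gamma c$ for all $k$, wherever $v$ is defined.

Let $e\in J$ and $E(x)\in J$. If $Q(x)\subset F_k$, then by (4.2) and (4.3) we have, at $x$,

$$
(E-e)V_k=(E-e)b_l\ge a_l-eb_l=\ell_k-(e-e_0)b_l\ge \ell_k-(e-e_0)b_k=a_k-eb_k .
$$

If $Q(x)\not\subset F_k$, then (A) and $|E(x)-e|\le\varepsilon$ give

$$
a_k-eb_k\le(E-e)b_k-\gamma b_k\le(E-e)V_k+\gamma c-\gamma b_k\le(E-e)V_k .
$$

This proves the claim. The rescaling in Step 1 is undone by rescaling $\theta_k$.

*Step 5: joining the intervals.* By compactness, finitely many intervals $J$ from the claim cover $I$. We can therefore partition $I$ into finitely many intervals $I_1<I_2<\dots$, possibly including single points, each contained in one such $J$. Let $v^\mu$ and $\theta_k^\mu$ be the data for $I_\mu$. There is $\Lambda\ge1$ such that

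$$
\Lambda^{-1}b_k(x)\le(\theta_k^\mu)^Tv^\nu(x)\le\Lambda b_k(x)
$$

for all $k,\mu,\nu$ and all $x$ with $E(x)\in I_\nu$.

Define $v(x)=\Lambda^\nu v^\nu(x)$ when $E(x)\in I_\nu$. For $e\in I_\mu$, take $\theta=\Lambda^{-\mu}\theta_k^\mu$. If $\nu=\mu$, then (4.1) is the claim. If $\nu>\mu$, then $E(x)>e$ and $\theta^Tv(x)\ge b_k(x)$. If $\nu<\mu$, both inequalities are reversed. In the last two cases,

$$
(E(x)-e)\,\theta^Tv(x)\ge(E(x)-e)b_k(x)\ge a_k(x)-eb_k(x).
$$

Thus (4.1) holds on all of $P$. ∎

It remains to show that neither the restriction $n\le3$ nor the dependence on $p$ can be dropped. Fix $N\ge3$, let $D\subset R^2$ be the closed unit disk, and put

$$
\delta=N^{-8},\qquad u_k=\Big(\cos\frac{2\pi k}N,\ \sin\frac{2\pi k}N\Big)^T,\qquad b_k(z)=1+\delta-u_k^Tz,\qquad k=1,\dots,N .
$$

The next lemma is a quantitative form of the usual counting of supports in lower bounds for extended formulations; compare [16].

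**Lemma 4.2.** *If $\theta_k,v_m\in R^s_+$ satisfy*

$$
b_k(u_m)\le\theta_k^Tv_m\le N\,b_k(u_m),\qquad k,m=1,\dots,N, \tag{4.4}
$$

*then $s\ge\log_2N$.*

*Proof.* We may assume $s\le N$. Note that $b_k(u_k)=\delta$, and that $8/N^2\le b_k(u_m)\le3$ for $k\ne m$. Discard the coordinates in which all $v_m$ vanish, and rescale the others so that $\max_mv_{mj}=1$. Then (4.4) gives $\theta_{kj}\le3N$.

Let $k\ne m$. Some $j$ satisfies $\theta_{kj}v_{mj}\ge8/N^3$. Hence $v_{mj}\ge8/(3N^4)>N^{-4}$ and $\theta_{kj}\ge8/N^3$. It follows that

$$
v_{kj}\le N\delta/\theta_{kj}\le N^{-4}/8 .
$$

So the $N$ sets $\{j:v_{mj}\ge N^{-4}\}$ are distinct, and $2^s\ge N$. ∎

**Theorem 4.3 (Sharpness of the dimensions).** *Each of the following linear problems on a compact set satisfies $\log_2N\le\operatorname{den}(E)=O(\log N)$.*

*(i) The single objective in four variables*

$$
E(t,z)=\max_{1\le k\le N}\frac{b_k(z)+u_k^Tt}{b_k(z)},\qquad (t,z)\in\delta D\times D .
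$$

*(ii) The $N^2$ objectives in two variables*

$$
E_{km}(z)=\frac{b_k(z)+\frac\delta2(u_m^Tz-\omega)}{b_k(z)},\qquad z\in D,
$$

*where $\omega$ is fixed with $\cos(2\pi/N)<\omega<1$.*

*Proof.* The numerators are nonnegative because $b_k\ge\delta$ on $D$. The $b_k$ are the facet functions of a regular $N$-gon $\Pi$ with $D\subset\operatorname{int}\Pi$. Apply Theorem 3.3 with $U=R^2\times\operatorname{int}\Pi$ in (i), and with $U=\operatorname{int}\Pi$ in (ii). Together with Lemmas 2.1 and 2.4(ii), this gives $\operatorname{den}(E)\le\operatorname{xc}(\Pi)$, which is $O(\log N)$ by [13, 14].

For the lower bounds, suppose that there is a reformulation with $s$ denominators. By Lemma 4.2 it suffices to establish (4.4).

(i) Put $T_{km}=(1+\delta)u_k-u_m$, and consider the segments $x_{km}(r)=(rT_{km},u_m)$, $0\le r\le\delta/3$. They lie in $\delta D\times D$. For every $l$,

$$
u_l^TT_{km}=(1+\delta)u_l^Tu_k-u_l^Tu_m\le b_l(u_m),
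$$

with equality for $l=k$. Thus $E(x_{km}(r))=1+r$, and the $k$th ratio attains this value. Along each segment the denominators are constant, and all ratios equal $1$ at $r=0$.

Lemma 3.5 gives $\theta_l,v_{km}\in R^s_+$ with $\theta_l^Tv_{km}\le b_l(u_m)$, and with equality for $l=k$. The vectors $\theta_l$ and $v_m=\sum_kv_{km}$ satisfy (4.4).

(ii) We have $E_{km}(u_m)>1$, and $E_{km}(u_l)<1$ for $l\ne m$. Apply Lemma 3.1 to $E_{km}$ with $e=1$ and the affine function $\ell=(E_{km}-1)b_k$. It gives $\theta_{km}\in R^s_+$ with

$$
\theta_{km}^Tv(u_m)\ge b_k(u_m),\qquad \theta_{km}^Tv(u_l)\le b_k(u_l)\quad(l\ne m).
$$

Scale $\theta_{km}$ down until the first inequality is an equality. Then $\theta_k=\sum_m\theta_{km}$ and $v_m=v(u_m)$ satisfy (4.4). ∎

**Remark 4.4.** The constant 1601 has not been optimized. Theorem 4.1 is proved only for linear problems, and we do not know whether it extends to infinite $Y$ or to nonlinear data. Our upper bounds count denominators only: the convex set built in Lemma 3.2 need not be polyhedral or have a short description. The lower bounds hold for every convex set $C$ and any number of auxiliary variables.
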